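# Multiple Hexagonal Modules Are Asymptotically Optimal Actionable Codes for a Discrete Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Grid cells fire on hexagonal lattices, come in modules of translated copies, and form several such modules. Dorrell, Latham, Behrens and Whittington argued, by heuristics and simulation, that all three features follow from one optimisation over non-negative codes that path-integrate linearly. We prove a version of this claim for their full nonlinear loss, without assuming periodicity or modularity.

Positions are the sites of the square grid $\mathbb Z^2$, and the loss is averaged over the location of the room. The number of neurons $N$ tends to infinity with the signal-to-noise ratio $u=N/\sigma^2$ fixed and the room area a large fixed multiple of $N$. We need $u$ to be near a multiple of $v_*=1.5936\ldots$, or to be large and outside a discrete set of switching points. Then all but $o(N)$ neurons of an optimal code form exactly $J$ modules, where $J$ minimises $J^2(e^{u/J}-1)$. Asymptotically, each module consists of the translates of one hexagonal lattice cell.

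A second theorem uses the recently announced universal optimality of the hexagonal lattice. When $u$ is near a multiple of $v_*$ and nearby pairs are not discounted, dropping path integration does not improve the limiting optimum.

## 1 Introduction

A normative theory explains a neural code by exhibiting a problem that the code solves. For the grid cells of entorhinal cortex (Hafting et al., 2005; Stensola et al., 2012), the solution should have three properties, which Dorrell & Whittington (2026) label P1–P3. Tuning curves are hexagonal lattices (P1). Each comes with a module of translates that tile space (P2). There are several modules, with different lattices (P3).

Dorrell et al. (2023) proposed such a problem. A code should separate positions, use non-negative and normalised firing rates, and be **actionable**, meaning that each movement updates it by a matrix. Their simulations showed P1–P3. Their analysis treated the three properties separately, using simplified losses and heuristic arguments. They also asked whether more constraints are needed to obtain many hexagonal modules at once.

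Here we solve their problem on a discrete plane, in a limit of many neurons and large rooms, for the noise levels specified in Section 3. We 1) find the optimal loss, with its sharp constant; 2) show that every code approaching it has P1, P2 and P3; 3) determine the number of modules; and 4) show, in a narrower range, that these codes remain optimal among codes that cannot path-integrate. The underlying grid is square, so it does not supply the hexagons.

### 1.1 Related Work

**Assuming a lattice:** Fiete et al. (2008) described the grid code as a residue number system, and our optimal codes are of that kind. Mathis et al. (2015) and Wei et al. (2015) optimised the shapes and scales of lattices, taking periodic tuning as given.

**Deriving tuning curves:** Dordek et al. (2016) and Sorscher et al. (2019) linked non-negativity to hexagons. Xu et al. (2025) obtained a hexagonal module from conformal isometry. Sengupta et al. (2018) proved that place cells optimise a similarity matching loss when neurons are unlimited.

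**Multiple modules:** These emerged numerically in Dorrell et al. (2023) and Schaeffer et al. (2023). Dorrell et al. (2026) gave conditions under which cells from given modules cannot be remixed. Kunin et al. (2026) constructed modular path integrators on a triangular grid. We know of no published theorem deriving P1–P3 together from an objective.

**Tools:** Hexagons enter through Montgomery's (1988) theorem on theta functions. Lemma 3 uses arguments of the type of Welch (1974) and Rudin (1960). Lemma 4 follows Fournier's (1977) idea that near-extremisers of convolution inequalities lie near cosets, and uses Freiman's (1973) $3/2$ lemma. Theorem 2 uses the linear programming method of Cohn & Kumar (2007).

## 2 Actionable Codes on a Discrete Plane: The Objective

Write $e_k(x)=e^{2\pi ik\cdot x}$ for $x\in\mathbb Z^2$ and $k\in\mathbb R^2/\mathbb Z^2$. A *code* is a map $g:\mathbb Z^2\to\mathbb R^N$ whose components are finite linear combinations of the $e_k$. This includes every periodic map, however long its period. Let $\Lambda$ be the set of frequencies that occur in $g$, and let $\mathbb E$ denote the mean over $\mathbb Z^2$.

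**Biological:** We require $g_n\ge0$ and $\mathbb E g_n^2=1$ for each neuron $n$.

**Actionable:** We require $g(x+z)=T(z)g(x)$ for some matrices $T(z)$ and all $x,z\in\mathbb Z^2$. Any bounded map with this property is a code with
$$|\Lambda|\le N.\tag{1}$$
Indeed, shifts act on the complex span of the $g_n$ as commuting isometries of the supremum norm. They are therefore simultaneously diagonalisable, and their joint eigenfunctions are the $e_k$. Our lower bounds use actionability only through (1).

**Functional:** Dorrell et al. weight pairs of positions by a Gaussian occupancy of width $L$, and discount pairs closer than a length $l$. Averaging their loss over the centre of the Gaussian in $\mathbb R^2$ gives
$$\mathcal L(g)=\sum_{z\in\mathbb Z^2}W(z)\,\mathbb E_x\exp\Big(-\frac{|g(x+z)-g(x)|^2}{2\sigma^2}\Big),\qquad W=P\chi,$$
$$P(z)=\frac{e^{-|z|^2/4L^2}}{4\pi L^2},\qquad \chi(z)=1-e^{-|z|^2/2l^2}.$$
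For $l=0$ we take $\chi=1_{z\ne0}$.

We let $N\to\infty$ with $l$, $u=N/\sigma^2$ and $q=4\pi L^2/N$ fixed. Non-negativity puts a floor $e^{-u}\sum W$ under the loss, and good codes exceed it by order $1/N$. So we minimise the *excess* $\mathcal E$, defined by
$$\mathcal L(g)=e^{-u}\Big(\sum_zW(z)+\frac{u^2}{N}\,\mathcal E(g)\Big).$$

## 3 Optimal Representations

The function
$$\psi(v)=\frac{e^v-1}{v^2}$$
is strictly convex on $(0,\infty)$, with minimum $\psi_*=1.5441\ldots$ at $v_*=1.5936\ldots$.

Call $u\ge1$ *admissible* if exactly one positive integer $J$ minimises $\psi(u/J)$, and
$$u\,\big(\psi(u/J)-\psi_*\big)<\eta.\tag{2}$$
Here $\eta>0$ is an absolute constant fixed in the proof. For every $J\geq1$, a neighbourhood of $Jv_*$ is admissible. The left side of (2) is $O(1/u)$, so every large $u$ is also admissible, except for the isolated points where $J$ and $J+1$ tie.

For a planar lattice $\Gamma$ of covolume 1, let $\theta_\Gamma(s)=\sum_{y\in\Gamma}e^{-\pi s|y|^2}$. Write $\theta$ for this function when $\Gamma$ is hexagonal, and set
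$$F(v)=\psi(v)\,s\,\big(\theta(s)-1\big),\qquad s=\frac{v}{uq}.$$

**Theorem 1.** *Let $u$ be admissible and $l\ge0$. There is $q_0(u,l)$ such that the following holds for each fixed $q\ge q_0$.*

*The infimum of $\mathcal E$ over biological actionable codes tends to $F(u/J)$ as $N\to\infty$. For any sequence of such codes with $\mathcal E\to F(u/J)$, and all large $N$, there are sublattices $H_1,\dots,H_J\subset\mathbb Z^2$, of indices $M_j=(1+o(1))N/J$, with these properties.*

- **(P1)** *Each $H_j/\sqrt{M_j}$ has a basis within $o(1)$ of a basis of a hexagonal lattice.*
- **(P2)** *After $o(N)$ neurons are discarded, each remaining neuron satisfies*
$$\mathbb E\big(g_n-\sqrt{M_j}\,1_C\big)^2=o(1),$$
*uniformly in $n$, for some $j$ and some coset $C$ of $H_j$. No coset is used twice, and all but $o(N)$ cosets are used.*
- **(P3)** *For $i\ne j$, the length of the shortest non-zero vector of $H_i\cap H_j$, divided by $\sqrt N$, tends to infinity.*

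The next four subsections give the intuition. Appendices A–E contain the proof.

### 3.1 Discrimination Fixes How Often a Neuron Fires

Consider a neuron that fires at rate $\sqrt M$ on a fraction $1/M$ of the sites. If $M$ is small, it confuses many pairs of positions. If $M$ is large, it confuses few pairs, but each confusion is exponentially costly. In a very large room its share of the excess is $\psi(M/\sigma^2)/N$, so the best choice is $M=v_*\sigma^2$ (Appendix B).

### 3.2 Actionability Turns Sparse Neurons into Lattice Cells

A sparse non-negative function needs many triples of frequencies with $a+b=c$. The loss penalises such triples. When the population has only $N$ frequencies, the number of triples that the loss tolerates matches the number that sparsity needs. This near-equality forces each neuron's frequencies to form, approximately, a finite group. The neuron then fires on a coset of a lattice (Appendix C).

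### 3.3 The Room Makes Each Lattice Hexagonal

A lattice cell confuses positions that differ by a lattice vector. The Gaussian occupancy adds these confusions up to a theta function, which the hexagonal lattice minimises. This preference is weak, so we must exclude small deformations of the tuning curve that might outweigh it. A deformation of size $d$ turns out to cost order $d$ and to save at most order $d^2$ (Appendix D).

### 3.4 Constant Population Activity Counts the Modules

The loss forces $|g(x)|^2\approx N$ almost everywhere. Since an active lattice cell contributes its index $M$, the indices of the cells active at one position must sum to about $N$. The best way to split $N$ is into $J$ equal parts, and the frequency budget then leaves room for only $J$ lattices (Appendix E).

### 3.5 Path Integration Can Be Free

Dorrell & Whittington (2026) argue that aligned, translated tuning curves are a handicap for pure coding, accepted for the sake of path integration. For the present loss there is a regime in which the handicap vanishes.

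**Theorem 2.** *Let $l=0$ and $J\ge1$. If $u$ is close enough to $Jv_*$ and $q$ is large enough, both depending on $J$, then the infimum of $\mathcal E$ over all biological codes, actionable or not, also tends to $F(u/J)$.*

The proof (Appendix F) uses the auxiliary functions from the preprint OpenAI (2026). Theorem 1 does not depend on that work.

## 4 Predictions

These statements concern the regime of Theorem 1.

### 4.1 Noise Sets the Size of a Module

For large $u$, each module has about $1.594\,\sigma^2$ cells, and the lattice spacing is asymptotically $(2N/\sqrt3J)^{1/2}$. Additional neurons therefore go into new modules. For large $J$, the optimum switches from $J$ to $J+1$ modules exactly when
$$J^2(e^{u/J}-1)=(J+1)^2(e^{u/(J+1)}-1).$$

### 4.2 Hexagonality Is the Most Weakly Selected Feature

By Poisson summation, replacing every hexagonal lattice by a rotated copy of $\Gamma$ raises the limiting excess by $\psi(u/J)\big(\theta_\Gamma(qJ)-\theta(qJ)\big)$. For a square lattice this is about $4\psi(u/J)e^{-\pi qJ}$. The penalty for the wrong number of modules, in contrast, does not vanish as $q$ grows. This is consistent with the observation of Dorrell et al. (2023) that simulated grids lose hexagonality as modules multiply.

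### 4.3 Modules Have Equal Spacings and No Preferred Angle

The optimal modules have asymptotically equal spacings, and Appendix A attains the optimum for almost every choice of orientations. At this order, the objective explains neither the observed progression of grid scales nor a particular angle between modules.

## 5 Discussion & Conclusions

On a discrete plane, and in the regime above, the three constraints of Dorrell et al. suffice to produce any prescribed number of hexagonal modules. The result is asymptotic. We have not computed $\eta$ or $q_0$, and we do not claim that it covers the parameters of their simulations.

Discreteness is a real assumption. Our firing fields are single sites, and movements permute the cells of a module exactly. This makes all sublattices of a given index equally good until the room breaks the tie. With continuous actions there is no such tie.

**Proposition 3.** *Let $g\ge0$ be a trigonometric polynomial on $\mathbb R^2$ whose frequencies are not all integer multiples of one vector. Then some non-negative trigonometric polynomial whose frequencies are all integer multiples of one vector has no more frequencies than $g$, the same mean square, and a strictly smaller mean.*

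The simplest loss of Dorrell et al. rewards only a small mean. Under that loss, every two-dimensional lattice cell in continuous space is therefore beaten by stripes (Appendix G). We leave open the optimum of the full loss in continuous space.

## Appendix A: Hexagonal Modules Attain the Bound

Throughout the appendices,
$$\beta=\sigma^{-2}=u/N,\qquad \bar v=u/J,\qquad m=v_*/\beta.$$
Thus $P(z)=(qN)^{-1}e^{-\pi|z|^2/qN}$, and
$$\mathcal E(g)=\frac N{u^2}\sum_zW(z)\Psi_g(z),\qquad \Psi_g(z)=e^u\,\mathbb E_xe^{-\beta|g(x+z)-g(x)|^2/2}-1.$$

We need a standard fact. *If $B\in SL_2(\mathbb R)$ and $B_{11}>0$, there are integer matrices $A_M$ of determinant $M$ with $A_M/\sqrt M\to B$ as $M\to\infty$.*

To see this, use the prime number theorem to choose a prime $a\nmid M$ with $a/\sqrt M\to B_{11}$. The points $(b/a,c/a)$ with $bc\equiv-M\pmod a$ equidistribute modulo 1, because their non-trivial Weyl sums are Kloosterman sums, of modulus at most $2\sqrt a$ (Weil, 1948). So we can choose such $b,c$ with $b/a\to B_{12}/B_{11}$ and $c/a\to B_{21}/B_{11}$. The fourth entry is $(M+bc)/a$.

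Now choose $J$ hexagonal lattices of covolume 1 that meet pairwise only at 0. This excludes only countably many relative angles. Choose integers $M_j$ within 1 of $N/J$ that sum to $N$. The fact gives sublattices $H_j$ of index $M_j$ whose rescaled bases converge to bases of the chosen lattices.

Take one neuron $\sqrt{M_j}\,1_C$ for each coset $C$ of each $H_j$. This code is biological, and it is actionable by permutation matrices. It has
$$\Psi_g(z)=\exp\Big(\sum_j\beta M_j1_{H_j}(z)\Big)-1.$$
For fixed $R$ and large $N$, the sets $H_j\setminus\{0\}$ are disjoint inside the ball of radius $R\sqrt N$, and $\chi\to1$ on them. The contribution from outside that ball tends to 0 as $R\to\infty$, uniformly for large $N$. Hence
$$\mathcal E(g)\to\frac{J}{u^2q}(e^{\bar v}-1)\Big(\theta\big(\tfrac1{qJ}\big)-1\Big)=F(\bar v).$$

## Appendix B: Splitting the Loss Among Neurons

**Conventions.** Let $\epsilon>0$ be a small absolute constant, and put $\eta=\epsilon^3$. We choose $q$ large in terms of $u$ and $l$, and then let $N\to\infty$. Constants in $O(\cdot)$ are absolute unless subscripted. Those in $O_*(\cdot)$ are independent of $N$. All estimates are uniform over neurons.

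Let $G$ be the compact group dual to the group generated by $\Lambda$. The image of $\mathbb Z^2$ in $G$ is dense, $g$ extends continuously to $G$, and $\mathbb E$ becomes the Haar integral. Norms $\|\cdot\|_p$ refer to $G$, and $\bar g_n=\mathbb Eg_n$. For a finite group $K$ of frequencies, we write $H$ for its annihilator in either $\mathbb Z^2$ or $G$. It has index $|K|$ in both.

Poisson summation gives $F(v)=\psi(v)\big(\theta(1/s)-s\big)$. So $F\to\psi$ in $C^2[1,2]$ as $q\to\infty$.

Poisson summation also shows that $\sum_zP(z)e_k(z)$ is non-negative for all $k$, and at least 1 for $k=0$. Put $A_l=\sum_z(1-\chi(z))$. Every real, continuous, positive definite $\Psi$ on $G$ therefore satisfies
$$\sum_zP\Psi\ge\mathbb E\Psi\ge0,\qquad \sum_zW\Psi\ge\mathbb E\Psi-\frac{A_l\Psi(0)}{qN}.\tag{3}$$

By Jensen's inequality,
$$\Psi_g(z)\ge\exp\big(\beta\,\mathbb E_x\,g(x)\cdot g(x+z)\big)-1\ge0.\tag{4}$$
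The Gaussian kernel is positive definite, so $\Psi_g+1$ is too. Since $\mathbb E\Psi_g\ge0$, so is $\Psi_g$. Thus (3) gives
$$\frac N{u^2}\,\mathbb E\Psi_g\le\mathcal E(g)+O_{u,l}(1/q).\tag{5}$$

**Lemma 1.** *Take biological codes with $\mathcal E$ bounded. There is a set $X\subset G$ of measure $1-o(1)$ on which $\beta|g|^2=u+o(1)$ uniformly. Put $\tilde g_n=g_n1_X$ and $y_n(x,z)=\beta\tilde g_n(x)\tilde g_n(x+z)$. Then:*

*(a) $\mathbb E\big||g|^2-N\big|=o(N)$.*

*(b) All but $o(N)$ neurons, which we call typical, have $\|g_n-\tilde g_n\|_2=o(1)$ and $\|g_n-\tilde g_n\|_1=o(N^{-1/2})$.*

*(c) $\mathcal E+o(1)\ge N^{-1}\sum_nE_n+\Pi$, where*
$$E_n=\beta^{-2}\sum_zW(z)\,\mathbb E_x(e^{y_n}-1),\qquad \Pi=\frac N{u^2}\sum_zW(z)\,\mathbb E_x\sum_{n<n'}y_ny_{n'}.$$

*Proof.* Let $\zeta=(u-\beta|g|^2)/2$, which has mean zero. Then
$$1+\Psi_g(z)=\mathbb E_x\,e^{\zeta(x)+\zeta(x+z)}\,e^{\beta g(x)\cdot g(x+z)}.$$
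So $(\mathbb Ee^\zeta)^2\le1+\mathbb E\Psi_g$, and (5) gives $\mathbb E(e^\zeta-1-\zeta)=O_*(1/N)$.

Let $\tau=N^{-1/10}$ and $X=\{|\zeta|\le\tau\}$. Outside $X$ we have $1+|\zeta|=O(\tau^{-2})(e^\zeta-1-\zeta)$. Hence
$$\mathbb E\big[(1+|\zeta|)1_{X^c}\big]=O_*(N^{-4/5}).$$
This proves (a), and shows that $\sum_n\|g_n1_{X^c}\|_2^2=O_*(N^{1/5})$.

All but $o(N)$ neurons therefore have $\|g_n1_{X^c}\|_2\le N^{-1/4}$. For these, Cauchy–Schwarz gives $\|g_n1_{X^c}\|_1=O_*(N^{-1/4-2/5})$. This proves (b).

Jensen's inequality gives $\mathbb E_xe^{\zeta(x)+\zeta(x+z)}\ge1$. So $\Psi_g(z)\ge e^{-2\tau}\,\mathbb E_x(e^{\sum_n y_n}-1)$. Part (c) now follows from
$$e^{\sum_n y_n}-1\ge\sum_n(e^{y_n}-1)+\sum_{n<n'}y_ny_{n'}.\qquad∎$$

Call a neuron *good* if it is typical and $E_n\le\psi_*+\epsilon$.

**Lemma 2.** *A good neuron has $m\bar g_n^2=1+O(\epsilon^{1/2})$.*

*Proof.* The function $z\mapsto\mathbb E_x(e^{y_n}-1)$ is a positive combination of autocorrelations of powers of $\tilde g_n$. It is therefore continuous and positive definite. Since $\beta\tilde g_n^2\le u+1$, its value at 0 is at most $e^{u+1}\beta$. By (3),
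$$E_n\ge\beta^{-2}\,\mathbb E_{x,z}(e^{y_n}-1)-O_{u,l}(1/q).$$
The function $(e^y-1)/y$ is convex. Jensen's inequality, for the measure weighted by $y$, gives $\mathbb E(e^y-1)\ge\mathbb Ey^2\cdot\psi(\mathbb Ey^2/\mathbb Ey)$. Hence
$$E_n\ge\|\tilde g_n\|_2^4\;\psi\Big(\frac{\beta\|\tilde g_n\|_2^4}{\|\tilde g_n\|_1^2}\Big)-O_{u,l}(1/q).$$
For large $q$ and $N$, this value of $\psi$ is at most $\psi_*+2\epsilon$. Its argument is then $v_*+O(\epsilon^{1/2})$, and Lemma 1(b) finishes the proof. ∎

## Appendix C: Good Neurons Are Lattice Cells

In Appendices C–E we fix a sequence of biological actionable codes with $\limsup\mathcal E\le F(\bar v)$. By Appendix A, near-minimisers form such a sequence. It suffices to prove that $\mathcal E\to F(\bar v)$ and that P1–P3 hold.

Let $w_k=\sum_n|\hat g_n(k)|^2$, so that $\sum_kw_k=N$.

**Lemma 3.** *There is a symmetric set $Z$ of frequencies with $|Z|+\sum_{k\in Z}w_k=O(\epsilon m)$ such that the following hold, with $\Lambda_0=\Lambda\setminus Z$.*

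*(a) $w_k\ge1-\epsilon$ on $\Lambda_0$.*

*(b) For every $k\notin Z$, the number $R(k)$ of pairs $(a,b)\in\Lambda_0^2$ with $a+b=k$ is at most $(1+5\epsilon)m$.*

*(c) Every $h$ with frequencies in $\Lambda$ satisfies $\|h\|_4\le3m^{1/4}\|h\|_2$ and $\|h\|_2\le9\sqrt m\,\|h\|_1$.*

*Proof.* There is an absolute $c>0$ such that
$$e^{v_*t}-1-\psi_*v_*^2t^2\ge c\,v_*^2(t^2-t)^2\qquad(t\ge0).$$
Indeed, the left side is positive except for a simple zero at 0 and a double zero at 1, and it grows exponentially.

Apply this to $t=m^{-1}\sum_kw_ke_k(z)\ge0$. By (4) and Parseval's identity,
$$\frac N{u^2}\,\mathbb E\Psi_g\ge\frac{\psi_*}N\sum_kw_k^2+\frac cN\sum_k\Big(\frac{(w*w)_k}{m}-w_k\Big)^2.$$
By (2) and (5), the left side is at most $\psi_*+\eta/u$ for large $q$ and $N$. Actionability, in the form (1), gives
$$\sum_k w_k^2=\sum_{k\in\Lambda}(w_k-1)^2+2N-|\Lambda|\ge N+\sum_{k\in\Lambda}(w_k-1)^2.$$
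Since $N/u=m/v_*$, we obtain
$$\sum_k\big(w_k-1_\Lambda(k)\big)^2+\sum_k\Big(\frac{(w*w)_k}m-w_k\Big)^2=O(\epsilon^3m).$$

Let $Z$ be the set where either difference exceeds $\epsilon$ in modulus. Then $|Z|=O(\epsilon m)$, and Cauchy–Schwarz gives $\sum_Zw_k=O(\epsilon m)$. Part (a) is immediate. For $k\notin Z$ we have $(1-\epsilon)^2R(k)\le(w*w)_k\le(1+2\epsilon)m$, which gives (b).

For (c), first suppose that $h$ has frequencies in $\Lambda_0$. Write
$$\|h\|_4^4=\sum_k\Big|\sum_{a+b=k}\hat h(a)\hat h(b)\Big|^2.$$
Each term with $k\in Z$ is at most $\|h\|_2^4$. By (b) and Cauchy–Schwarz, the other terms total at most $(1+5\epsilon)m\|h\|_2^4$. So $\|h\|_4^4\le2m\|h\|_2^4$.

If instead $h$ has frequencies in $Z$, then $\|h\|_4^4\le\|h\|_\infty^2\|h\|_2^2\le|Z|\,\|h\|_2^4$. The triangle inequality gives the first claim of (c). The second follows from Hölder's inequality $\|h\|_2^3\le\|h\|_1\|h\|_4^2$. ∎

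**Lemma 4.** *For each good neuron there is a subgroup $K\subset\Lambda$, of order $M=(1+O(\epsilon^{1/4}))m$, and a coset $C$ of its annihilator $H$, with the following property. Let $\alpha$ be the average of $g_n$ over $C$, let $r=g_n-\alpha1_C$, and let $d=\|r\|_2$. Then*
$$d^2=1-\frac{\alpha^2}M=O(\epsilon^{1/4}),\qquad \mathbb E[g_n1_{C^c}]\ge\frac d{10\sqrt m}.\tag{6}$$
*If two good neurons have different groups $K$ and $K'$, then $K\cap K'\subset Z$.*

*Proof.* In this proof we write $g$ for $g_n$.

*Step 1: most of the power lies in nearly maximal coefficients.* Non-negativity gives $\phi=|\hat g|/\bar g\le1$. Let $h$ be the projection of $g$ onto the frequencies $\Lambda_0$. It is real, and $\|g-h\|_2^2\le|Z|\bar g^2=O(\epsilon)$.

The inequality $xyz\le(x^3+y^3+z^3)/3$ and Lemma 3(b) give
$$\mathbb Eh^3\le\sum_{a\in\Lambda_0}|\hat g(a)|^3R(-a)\le(1+5\epsilon)\,m\bar g\sum|\hat g|^2\phi.$$
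Using $g\ge0$ again, together with Lemma 3(c),
$$1-O(\epsilon)\le(\mathbb Egh)^2\le\bar g\;\mathbb Egh^2\le\bar g\,\big(\mathbb Eh^3+\|g-h\|_2\|h\|_4^2\big)\le\bar g\,\mathbb Eh^3+O(\epsilon^{1/2}).$$
By Lemma 2, these two bounds imply
$$\sum|\hat g|^2(1-\phi)=O(\epsilon^{1/2}).$$

*Step 2: those coefficients generate a small group.* Let $B=\{\phi\ge1-\epsilon^{1/4}\}$. This set is symmetric and contains 0. It carries power $1-O(\epsilon^{1/4})$, so $|B|\ge(1-O(\epsilon^{1/4}))m$.

The distance in $L^2(g/\bar g)$ from $e_k$ to the unimodular constants is $\sqrt{2-2\phi(k)}$. Hence $\sqrt{1-\phi}$ is subadditive, and $\phi\ge1-4\epsilon^{1/4}$ on $K=B-B$. It follows that $K\subset\Lambda$. By Parseval's identity,
$$M=|K|\le(1+O(\epsilon^{1/4}))m<\tfrac32|B|.$$

If $k=a-b$ with $a,b\in B$, then $B-a$ and $B-b$ both lie in $K$. So $|B\cap(B+k)|\ge2|B|-|K|>|B|/2$. For any $k,k'\in K$, the sets $B+k$ and $B+k'$ therefore meet, which means $k-k'\in K$. Thus $K$ is a group.

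The projection $g_K$ of $g$ onto the frequencies $K$ is its average over cosets of $H$. Let $C$ be a coset on which $g_K$ takes its largest value $\alpha$. Then $\alpha\bar g\ge\|g_K\|_2^2\ge1-O(\epsilon^{1/4})$. Since $r$ is orthogonal to $1_C$, the first part of (6) follows.

*Step 3: $\Lambda$ contains little of any other coset of $K$.* Let $\xi\notin K$ and $Y=\Lambda_0\cap(\xi+K)$. Every pair in $Y\times(-Y)$ sums to an element of $K$.

Each $k\in K\setminus Z$ already has at least $M-2|Z|$ representations inside $K\setminus Z$. By Lemma 3(b), it has only $O(\epsilon^{1/4})m$ more in $Y\times(-Y)$. Each $k\in K\cap Z$ has at most $M$ there. So $|Y|^2=O(\epsilon^{1/4})m^2$, and
$$|\Lambda\cap(\xi+K)|=O(\epsilon^{1/8})m.\tag{7}$$

*Step 4: the residual lies mostly outside $C$.* The frequencies of $r$ lie in $\Lambda$. Group them by cosets of $K$.

On $C$, characters from one coset agree up to a unimodular factor, and characters from different cosets are orthogonal. The coset $K$ itself contributes nothing, because $r$ has mean zero on $C$. By Cauchy–Schwarz and (7),
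$$\|r1_C\|_2^2\le\frac1M\sum_{\xi+K\ne K}\Big(\sum_{k\in\xi+K}|\hat r(k)|\Big)^2=O(\epsilon^{1/8})d^2.$$
So $\|r1_C\|_1=O(\epsilon^{1/16})d/\sqrt m$. Lemma 3(c) gives $\|r\|_1\ge d/(9\sqrt m)$, and $r=g$ outside $C$. This proves the second part of (6).

*Step 5: different groups.* If $K\ne K'$, their intersection has index at least 2 in one of them. So $|K\cup K'|\ge(\frac32-O(\epsilon^{1/4}))m$. Any $k\in K\cap K'$ has $R(k)\ge|K\cup K'|-2|Z|$, and Lemma 3(b) forces $k\in Z$. ∎

## Appendix D: The Cost of One Lattice Cell

Montgomery's (1988) theorem states that, for every $s>0$ and every planar lattice $\Gamma$ of covolume 1, we have $\theta_\Gamma(s)\ge\theta(s)$, with equality only if $\Gamma$ is hexagonal.

For a good neuron, put
$$v=\beta M\in[1,2],\qquad s=\frac M{qN}=\frac v{uq},\qquad\Gamma=\frac H{\sqrt M},\qquad \delta=\psi(v)\,s\,\big(\theta_\Gamma(s)-\theta(s)\big)\ge0.$$

**Lemma 5.** *A good neuron satisfies*
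$$E_n\ge F(v)+\delta+\frac d{50}-o(1).$$
*Every non-zero vector of $\Gamma$ has length at least $\frac23\sqrt s$.*

*Proof.* We split the sum defining $E_n$ into two parts.

*Displacements in $H$.* For $z\in H$ we have $C+z=C$, and $r$ has mean zero on $C$. So
$$\mathbb E_x\big[1_C(x)\tilde g_n(x)\tilde g_n(x+z)\big]\ge\frac{\alpha^2}M-d^2-o(1)=1-2d^2-o(1).$$
Jensen's inequality on $C$ gives $\mathbb E_x(e^{y_n}-1)\ge(1-O(d^2)-o(1))(e^v-1)/M$. These displacements therefore contribute at least
$$\big(1-O(d^2)-o(1)\big)\,\psi(v)\;M\sum_{z\in H}W(z).\tag{8}$$

Let $S=M\sum_HP=s\theta_\Gamma(s)$. Then $M\sum_HW\ge S-O_{u,l}(1/q)$. Since $E_n\le\psi_*+\epsilon$, the bound (8) forces $S\le3/2$.

The multiples of a non-zero vector $y\in\Gamma$ give $\theta_\Gamma(s)\ge1/(|y|\sqrt s)$. This proves the claim about lengths. In particular $\chi=1-o(1)$ on $H\setminus\{0\}$. So (8) is at least $F(v)+\delta-O(d^2)-o(1)$.

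*Displacements outside $H$.* Let $\kappa(z)=\mathbb E_x\tilde g_n(x)\tilde g_n(x+z)$. These displacements contribute at least $\beta^{-1}\sum_{z\notin H}W\kappa$.

Let $\kappa_K\ge0$ be the average of $\kappa$ over cosets of $H$. The difference $\kappa-\kappa_K$ is positive definite, and its value at 0 is at most $d^2+o(1)$. By (3),
$$\sum_{z\notin H}P\kappa\ge\sum_{z\notin H}P\kappa_K-\big(d^2+o(1)\big)\frac SM.$$

Poisson summation over the dual lattice $H^*$ gives, for every $x\in\mathbb Z^2$,
$$M\sum_{z\in x+H}P(z)=\sum_{k\in H^*}e^{-\pi qN|k|^2}e_k(x)\ge2-S\ge\tfrac12.$$
Together with (6) and Lemma 1(b), this yields
$$\sum_{z\notin H}P\kappa_K\ge\tfrac12\,\mathbb E[\kappa1_{H^c}]\ge\mathbb E[\tilde g_n1_C]\;\mathbb E[\tilde g_n1_{C^c}]\ge\frac{d-o(1)}{20m}.$$

Outside $H$ we have $\kappa\le2d+d^2\le3d$. Replacing $P$ by $W$ therefore loses at most $3dA_l/(qN)$. As $\beta^{-1}=m/v_*$, these displacements contribute at least
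$$\frac d{20v_*}-O(d^2)-O_{u,l}(d/q)-o(1).$$

Add the two parts. Since $d=O(\epsilon^{1/8})$ and $20v_*<32$, the lemma follows. ∎

## Appendix E: Counting the Modules

We now attach the subscript $n$ to the quantities in Lemmas 4 and 5.

### E.1 The Cells Active at One Position

**Lemma 6.** *There is a positive $\lambda=O(\epsilon^{3/2})$ with the following property. For any list $t_1,\dots,t_\nu\in[1,2]$ with sum $\Sigma$,*
$$D:=\sum_it_i\big(F(t_i)-F(\bar v)\big)+\lambda|\Sigma-u|\ \ge\ \frac\lambda2|\Sigma-u|.$$
*Moreover, for each $\xi>0$ there is $c_\xi>0$, independent of the list and of $N$, such that $D\ge c_\xi\,\#\{i:|t_i-\bar v|\ge\xi\}$.*

*Proof.* For large $q$, both $F(t)$ and $tF(t)$ are strictly convex on $[1,2]$. Also $F(u/\nu)>F(\bar v)$ for every $\nu\ne J$ with $u/\nu\in[1,2]$.

By (2), the possibly empty interval $I=\{t\in[1,2]:F(t)<F(\bar v)\}$ lies within $O(\eta^{1/2})$ of $v_*$. So we can choose a positive $\lambda=O(\eta^{1/2})$ with $|F'|\le\lambda/4$ on $I$.

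The empty list is trivial. Otherwise, convexity gives $\sum t_iF(t_i)\ge\Sigma F(\Sigma/\nu)$. This proves the first claim if $\Sigma/\nu\notin I$.

If $\Sigma/\nu\in I$, then an endpoint of $I$ lies between $\Sigma/\nu$ and $u/\nu$, because $u/\nu\notin I$. Hence
$$F(\bar v)-F(\Sigma/\nu)\le\frac{\lambda|\Sigma-u|}{4\nu}.$$
Multiplying by $\Sigma\le2\nu$ proves the first claim in this case too.

If $D=0$, then $\Sigma=u$ and $F(u/\nu)\le F(\bar v)$, so $\nu=J$. Strict convexity then makes every $t_i$ equal to $\bar v$. The second claim follows by compactness for $\nu<2u$. For $\nu\ge2u$ it follows from $D\ge\lambda\nu/4$. ∎

### E.2 The Lower Bound

For each $x\in G$, apply Lemma 6 to the values $v_n$ of the good neurons with $x\in C_n$. This defines $\Sigma(x)$ and $D(x)$. The coset $C_n$ has measure $\beta/v_n$, so
$$\sum_{\rm good}\big(F(v_n)-F(\bar v)\big)=\beta^{-1}\,\mathbb ED-\lambda\beta^{-1}\,\mathbb E|\Sigma-u|.\tag{9}$$

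The unit vectors $g_n$ and $\sqrt{M_n}1_{C_n}$ have inner product $\sqrt{1-d_n^2}$. By Cauchy–Schwarz, $\|g_n^2-M_n1_{C_n}\|_1\le2d_n$. Let $b$ be the number of neurons that are not good. Lemma 1(a) then gives
$$\beta^{-1}\,\mathbb E|\Sigma-u|\le b+2\sum_{\rm good}d_n+o(N).\tag{10}$$

All but $o(N)$ of these $b$ neurons have $E_n>\psi_*+\epsilon$, while $F(\bar v)\le\psi_*+\epsilon^3$. Combine this with Lemma 5, (9), (10) and $\lambda=O(\epsilon^{3/2})$. For small $\epsilon$, Lemma 1(c) becomes
$$\mathcal E+o(1)\ \ge\ F(\bar v)+\frac{\mathbb ED}u+\frac{\epsilon b}{2N}+\frac1N\sum_{\rm good}\Big(\delta_n+\frac{d_n}{100}\Big)+\Pi.\tag{11}$$

Every term after $F(\bar v)$ is non-negative. So $\mathcal E\to F(\bar v)$, and each of those terms tends to zero.

### E.3 The Structure of the Optimum

**Shapes and sizes.** By Lemma 6, the number of good neurons with $|v_n-\bar v|\ge\xi$ is at most $2\,\mathbb ED/(\beta c_\xi)=o(N)$.

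By Lemma 5 and Mahler's compactness criterion, the pairs $(\Gamma_n,s_n)$ lie in a compact set independent of $N$. The equality case of Montgomery's theorem then shows that $\Gamma_n$ is near a hexagonal lattice whenever $\delta_n$ is small.

By (11), we can therefore discard $o(N)$ neurons so that the rest are good and satisfy, uniformly,
$$d_n=o(1),\qquad M_n=(1+o(1))N/J,\qquad \Gamma_n\text{ is within }o(1)\text{ of hexagonal}.$$

Let $K_1,\dots,K_{J'}$ be the distinct groups of the remaining neurons. Let $M_j$ be their orders, $H_j$ their annihilators, and $N_j$ the number of remaining neurons with group $K_j$.

**There are at most $J$ modules.** The squared Fourier coefficients of $\sqrt{M_j}1_C$ have modulus $1_{K_j}/M_j$. Hence
$$\sum_k\Big|w_k-\sum_j\frac{N_j}{M_j}1_{K_j}(k)\Big|=o(N).\tag{12}$$
By Lemma 4, the sets $K_j\setminus Z$ are disjoint subsets of $\Lambda_0$, each of size at least $m/2$. On them $w_k\ge1-\epsilon$, so (12) gives $N_j/M_j\ge1/2$.

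Summing over $Z$ in (12) now gives
$$\sum_j|K_j\cap Z|\le2\sum_{k\in Z}w_k+o(N)=O(\epsilon m).$$
Thus $\sum_jM_j\le N+O(\epsilon m)$. Since $m\le2N/J$, it follows that $J'\le J$.

**Phases are used once.** A remaining neuron has $\tilde g_n\ge\frac12\sqrt{M_n}$ on all but an $o(1)$ fraction of its coset. Suppose two such neurons share a coset $C$ of $H_j$. For every $z\in H_j$, we then have $y_ny_{n'}\ge1/16$ on at least half of $C$.

Also $M_j\sum_{H_j}W\ge1-O_{u,l}(1/q)\ge1/2$. So each such pair adds at least $N/(64u^2M_j^2)$ to $\Pi$. As $\Pi=o(1)$, there are $o(N)$ such pairs, and we discard their members.

The $N-o(N)$ neurons that are left occupy distinct cosets, of which there are $(1+o(1))J'N/J$. Hence $J'=J$, and all but $o(N)$ cosets are used. This proves P1 and P2.

**Modules share no short period.** Let $i\neq j$, and let $z\in H_i\cap H_j$ be non-zero. By P2, for at least half of all $x$, both modules contain a neuron with $y_n(x,z)\ge1/4$. So $\Pi\ge NW(z)/(32u^2)$.

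Since $\chi(z)\to1$ and $\Pi\to0$, we get $e^{-\pi|z|^2/qN}\to0$. This is P3, and Theorem 1 is proved. ∎

## Appendix F: Removing Actionability

We use the following result of OpenAI (2026), in the form stated by Faulhuber & Petersen (2026, Proposition 4.1).

*For every $s>0$ there is a real radial Schwartz function $f$ on $\mathbb R^2$ with*
$$f(y)\le e^{-\pi s|y|^2},\qquad\hat f\ge0,\qquad\hat f(0)-f(0)=\theta(s)-1.$$

*Proof of Theorem 2.* Appendix A gives the upper bound. For the lower bound, take biological codes with $\mathcal E$ bounded. Lemma 1 applies, since it did not use actionability.

Take $s=1/(qJ)$, and put $A=s\hat f(0)$ and $B=sf(0)$. Then $0\le B\le s$ and $(A-B)\psi(\bar v)=F(\bar v)$. So $A\to1$ and $B\to0$ as $q\to\infty$.

For $z\ne0$ we have $W(z)\ge f(z\sqrt{J/N})/(qN)$. By Poisson summation, every non-negative, continuous, positive definite $\Psi$ satisfies
$$\sum_zW\Psi\ge A\,\mathbb E\Psi-\frac{B\beta}{\bar v}\Psi(0).$$

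Apply this to $\Psi(z)=\mathbb E_x(e^{y_n}-1)$, and write $V_n=\beta\tilde g_n^2$. Then $\mathbb E\Psi=\sum_{j\ge1}(\mathbb EV_n^{j/2})^2/j!$. Bound each square from below using $t^2\ge2\mu_jt-\mu_j^2$, with $\mu_j=\beta\bar v^{\,j/2-1}$. The result is
$$E_n\ge\beta^{-1}\,\mathbb E\big[V_n\varphi(V_n)\big]-A\psi(\bar v),\qquad \varphi(v)=2A\,\psi\big(\sqrt{\bar vv}\big)-\frac B{\bar v}\,v\psi(v),\tag{13}$$
where $v\varphi(v)$ is taken to be 0 at $v=0$.

When $\bar v=v_*$, $A=1$ and $B=0$, the function $\varphi$ has a unique, non-degenerate minimum at $v_*$, and it blows up at 0. So for $\bar v$ near $v_*$ and $q$ large,
$$\varphi(v)-\varphi(\bar v)\ge\varphi'(\bar v)(v-\bar v)+c_J(v-\bar v)^2\qquad(0<v\le u+1).\tag{14}$$
Here $c_J>0$ depends only on $J$, and $|\varphi'(\bar v)|$ can be made as small as we like.

Fix $x\in X$, so that $\Sigma=\sum_nV_n(x)=u+o(1)$. Let $U=\sum_nV_n(V_n-\bar v)^2$. We claim that
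$$\Big|\sum_nV_n(V_n-\bar v)\Big|\le C_J\big(U+|\Sigma-u|\big).\tag{15}$$

Let $\xi=1/(10J)$. The terms with $|V_n-\bar v|>\xi$ have total mass $\sum V_n\le U/\xi^2$, and they contribute at most $U/\xi$ to the left side.

If $U/\xi^2+|\Sigma-u|\ge1/4$, then (15) holds because its left side is bounded in terms of $J$. Otherwise the remaining $V_n$ sum to within $1/4$ of $J\bar v$, so there are exactly $J$ of them. For those terms,
$$\sum V_n(V_n-\bar v)=\sum(V_n-\bar v)^2+\bar v\Big(\sum V_n-u\Big),$$
and (15) follows.

Arrange that $C_J|\varphi'(\bar v)|\le c_J$. Then (14) and (15) give $\sum_nV_n\varphi(V_n)\ge u\varphi(\bar v)-o(1)$ on $X$. Outside $X$ the sum is zero. By (13) and Lemma 1(c),
$$\mathcal E\ge\varphi(\bar v)-A\psi(\bar v)-o(1)=(A-B)\psi(\bar v)-o(1)=F(\bar v)-o(1).\qquad∎$$

## Appendix G: Stripes Win the Simplest Loss in Continuous Space

*Proof of Proposition 3.* The frequencies of $g$ generate a group $\mathbb Z^\rho$ with $\rho\ge2$. So we may view $g$ as a non-negative polynomial on a $\rho$-dimensional torus, with a symmetric frequency set $\Lambda\subset\mathbb Z^\rho$.

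Take a plane spanned by two elements of $\Lambda$. In it, choose $a,b\in\Lambda$ on angularly consecutive rays. The line $\mathbb R(a+b)$ then meets $\Lambda$ only at 0.

Restrict $g$ to the cosets of the subtorus annihilated by the integer points of this line. Each restriction has the same mean as $g$. Each has fewer frequencies, because $a$ and $-b$ now coincide. By averaging, some restriction has mean square at least that of $g$, and in particular is not constant.

Repeating this step gives a polynomial $h\ge0$ on the circle with the same mean as $g$ and no smaller variance. It has at least two fewer frequencies, since the number of frequencies is always odd.

The zeros of $h$ form a finite set. By Dirichlet's approximation theorem, there is an integer $n>\deg h$ with $\cos2\pi nx>0$ at all of them. For small $t>0$, the function $h+t\cos2\pi nx$ is strictly positive. Subtracting its minimum lowers the mean and keeps the variance.

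The ratio of variance to squared mean is now strictly larger than for $g$. Rescale to the mean square of $g$, and regard the result as a function of one coordinate on $\mathbb R^2$. ∎
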